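\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Pb}{\overline{\Phi}}

\title{One Weibull or several?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a competing-risks law with Weibull components must lie from the Weibull family before a goodness-of-fit test can detect it. The scales and shapes of the components are unrestricted. For $n$ observations and two components, the sharp boundary in the Hellinger distance $\delta$ is $4n\delta^2=\log\log n$. We also find the sharp boundary for $(\log n)^\gamma$ components, $\gamma<1/4$. If the number of components is unrestricted, the critical order of $n\delta^2$ is $(\log n)^{1/4}$, and we obtain the exact limit of the minimax power. A single test attains all these bounds. It has exact level and is consistent against every alternative. By contrast, the Stein--Laplace test of Ebner, Fischer, Henze and Mayer misses two-component laws at distance $n^{-1/4-\eta}$, for each $\eta>0$ and each fixed weight function.
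\end{abstract}

\noindent{\em MSC 2010 subject classifications.} Primary 62G10; Secondary 62C20, 62N05.\\
{\em Key words and phrases.} Goodness-of-fit; Weibull distribution; competing risks; weakest link; minimax power.

\section{Introduction}\label{sec:Intro}

The use of the Weibull distribution for the strength of materials rests on the idea that a specimen breaks at its worst flaw, see \cite{W51}. This idea leads to a Weibull law when all flaws are of one kind. If there are $m$ independent populations of flaws, such as surface cracks, pores and inclusions, the strength $X$ is the minimum of $m$ Weibull variables, and
\begin{equation}\label{model}
\PP(X>x)=\exp\Big(-\sum_{i=1}^m (x/\lambda_i)^{k_i}\Big),\qquad x>0,\quad \lambda_i,k_i>0.
\end{equation}
This is the poly-Weibull or additive Weibull model, see \cite{BS93,DL00,XL96}. We write $\cA_m$ for the set of laws \eqref{model} and $\cA_\infty$ for the union of the increasing sequence $\cA_1\subset\cA_2\subset\cdots$. Thus $\cW=\cA_1$ is the Weibull family. Given independent and identically distributed (i.i.d.)\ observations $X_1,\ldots,X_n$ with law $P$, we test the composite hypothesis
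\[
H_0:\ P\in\cW .
\]

Ebner, Fischer, Henze and Mayer \cite{EFHM} test $H_0$ by means of a Stein characterization of the Laplace transform. They apply their test to carbon fibers, for which the weakest-link argument is the reason to expect a Weibull law. Their power study contains two additive Weibull laws. Against one of them their statistics do best, while none of the ten tests in the study detects the other. They point to Janssen's theorem \cite{J00}, according to which no test is good in all directions, and they ask for an optimal tuning of their statistic. This raises the question of what \emph{any} test can achieve against the alternatives that the weakest-link argument itself produces.

The problem is irregular in several ways. The shape of a second component is not identified under $H_0$. The Fisher information for its weight is infinite if this shape is at most half that of the first component. The model degenerates when shapes merge, and $\cA_\infty$ has infinite dimension. The laws \eqref{model} have convex Weibull plots, so they can be tested with the procedures for convex orderings in \cite{BD72,LB25}. To our knowledge, however, not even the order of the minimax separation is known for any $m\ge2$.

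Let $d(P,Q)^2=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$ and $d(P,\cW)=\inf_{Q\in\cW}d(P,Q)$. Fix $\alpha\in(0,1)$, and define the minimax power
\[
\beta_n(m,\delta)=\sup_{\varphi}\ \inf\big\{\E_P\varphi:\ P\in\cA_m,\ d(P,\cW)\ge\delta\big\},
\]
where $\varphi$ ranges over all level-$\alpha$ tests of $H_0$. Two known laws at distance $\delta$ become distinguishable when $n\delta^2$ is of order one. The critical size of $n\delta^2$ is therefore the price of not knowing the components. Let $\Phi=1-\Pb$ be the standard normal distribution function and $\Pb(z_\alpha)=\alpha$. Put
\[
\varrho(\gamma)=\begin{cases}(1-\sqrt{2\gamma})^2,&0\le\gamma\le 1/8,\\ 1/2-2\gamma,&1/8<\gamma<1/4,\end{cases}
\qquad
\Psi(x)=\sqrt{2\pi}\sum_{j=1}^\infty\frac{x^j}{j!\sqrt j},\qquad
\kappa=\min_{x>0}\frac{\Psi(x)}{x^2}.
\]
The function $\Psi(x)/x^2$ is strictly convex. We write its minimizer as $a^2$ with $a>0$. Numerically, $a^2\approx1.998$ and $\kappa\approx2.936$.

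\begin{Theorem}\label{main}
Let $m_n\in\{2,3,\ldots,\infty\}$ and $0<\tau<\infty$.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{sparse}
\frac{\log m_n}{\log\log n}\to\gamma\in[0,1/4),\qquad \frac{4n\delta_n^2}{(m_n-1)\log\log n}\to\tau .
\end{equation}
Then $\beta_n(m_n,\delta_n)\to\alpha$ if $\tau<\varrho(\gamma)$, and $\beta_n(m_n,\delta_n)\to1$ if $\tau>\varrho(\gamma)$.
\item[(b)] Suppose that
\begin{equation}\label{dense}
\frac{m_n}{(\log n)^{1/4}}\to\infty,\qquad \frac{4n\delta_n^2}{(\log n)^{1/4}}\to\tau .
\end{equation}
Then $\beta_n(m_n,\delta_n)\to\Phi(\tau\sqrt\kappa-z_\alpha)$.
\item[(c)] One sequence of tests, which depends on neither $m_n$ nor $\delta_n$, attains the limit $1$ in (a) and the limit in (b). These tests have rejection probability exactly $\alpha$ under each Weibull law, and they are consistent against every other law on $(0,\infty)$.
\end{enumerate}
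\end{Theorem}

Thus each of the first few additional flaw populations adds $\log\log n$ to the critical value of $4n\delta^2$, and the total price saturates at the order $(\log n)^{1/4}$.

The test is built from scores. Standardize the main component to the unit exponential law $P_0$. A small second component of shape $r$ adds a multiple of $x^{r-1}$ to the hazard rate. In the coordinate $t=\sqrt{2r-1}$, the standardized scores of these perturbations have correlation close to $\exp(-(t-t')^2/2)$. They are asymptotically Gaussian up to $t\approx\sqrt{\log n}$. We show that all other shapes affect the answer only to lower order.

\begin{Remark}
Several ingredients come from other models. A $\log\log n$ effect for two-component normal mixtures was found by Hartigan \cite{H85}, and the matching power analysis is in \cite{HS05}. Up to a change of variables, $\varrho$ is the boundary for sparse normal means of Ingster \cite{I97} and Donoho and Jin \cite{DJ04}. Sharp minimax power in Gaussian sequence models is treated in \cite{IS03}, and separation rates for Gaussian cones in \cite{WWG19}. Our test combines a maximal score \cite{D77}, higher criticism \cite{DJ04} and an exponential average \cite{AP94}. Empirical power moments were used to test the Weibull law in \cite{CQ05}. The main new steps are a reduction of the whole class $\cA_\infty$ to a Gaussian problem that preserves constants, and inequality \eqref{key}, which shows that isolated components are least favorable.
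\end{Remark}

Section \ref{sec:AT} defines the test and states the results that make up Theorem \ref{main}. It ends with a comparison with the test of \cite{EFHM}. Section \ref{sec:CO} discusses limitations and open problems, and Appendix \ref{sec:P} contains the proofs.

\section{Asymptotic Theory}\label{sec:AT}

Throughout, $n$ is large enough for the definitions to make sense.

\subsection{Estimation of the parameters and the test statistic}\label{sec:test}

Let $\widehat\lambda,\widehat k$ be the Weibull maximum likelihood estimators computed from the first $n_0=\lceil n/(\log\log n)^{1/4}\rceil$ observations. Put $N=n-n_0$, so that $N/n\to1$, and
\[
Y_j=(X_{n_0+j}/\widehat\lambda)^{\widehat k},\qquad j=1,\ldots,N .
\]
We use the notation
\[
L=\log N,\quad \ell=\log L,\quad v=\ell^{1/4},\quad b=\e^{\sqrt\ell},\quad I=[x_-,x_+]=[v^2/N,\ \log(N/v^2)].
\]
A shape $r$ is indexed by $p=2r-1$. For $p\in[-1,4L]$ define
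\begin{gather*}
\Gamma_I(p)=\int_Ix^{p-1}\e^{-x}\dd x,\qquad e_p(x)=\frac{x^{(p-1)/2}}{\sqrt{\Gamma_I(p)}},\\
s_p(y)=e_p(y)1_I(y)-\int_{I\cap(0,y]}e_p(x)\dd x,\qquad Z(p)=\frac1{\sqrt N}\sum_{j=1}^Ns_p(Y_j).
\end{gather*}
Let $J=[b,\sqrt L-b]$, and let $\cT$ be the set of integer multiples of $1/b$ in $J$. Let $\cG$ consist of those points of $[-1,4L]$ that are of one of the forms
\[
-1,\qquad 4L,\qquad (j/b)^2\ \text{ with } j\le b(\sqrt L+2),\qquad \pm L^{-2}\e^{j/b},\qquad x_++\e^{j/b},
\]
where $j=0,1,\ldots$. All but $O(b^2)$ points of $\cG$ are squares of points of $\cT$. Consider the following events.
\begin{itemize}
\item[$R_1$:] The Kolmogorov distance between $P_0$ and the empirical law of the $Y_j$ exceeds $v/\sqrt N$, or more than $2v^2$ of the $Y_j$ lie below $x_-$, or fewer than $v^2-v^{3/2}$ lie above $x_+$.
\item[$R_2$:] $\max_{p\in\cG}Z(p)>\sqrt\ell+2$.
\item[$R_3$:] For some integer $z\in[1,\sqrt\ell]$,
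\[
\#\{t\in\cT:Z(t^2)>z\}>|\cT|\,\Pb(z)+b^2\big(\sqrt L\,\Pb(z)\big)^{1/2}.
\]
\end{itemize}
We put $K_n=\infty$ if one of these events occurs or if the estimators do not exist. Otherwise,
\begin{equation}\label{Kn}
K_n=\frac1{bL^{1/4}\sqrt{\Psi(a^2)}}\sum_{t\in\cT}\Big(\e^{aZ(t^2)-a^2/2}-1\Big).
\end{equation}

\subsection{Limit distribution under $H_0$}

The estimators are equivariant under the maps $x\mapsto(x/\lambda)^k$. Hence the null distribution of $K_n$ is free of parameters. Our test rejects when $K_n$ exceeds the $(1-\alpha)$-quantile of this distribution, with randomization at the quantile if it is an atom. Its level is exactly $\alpha$.

\begin{Theorem}\label{null}
Under $H_0$, $K_n$ converges in distribution to the standard normal law. In particular, the critical value tends to $z_\alpha$.
\end{Theorem}

\subsection{Behavior under competing risks}

In the next theorem, the infima extend over all $P\in\cA_{m_n}$ with $d(P,\cW)\ge\delta_n$.

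\begin{Theorem}\label{upper}
(a) If \eqref{sparse} holds with $\tau>\varrho(\gamma)$, then $\inf_P\PP_P(K_n=\infty)\to1$.\\
(b) If \eqref{dense} holds, then $\liminf_n\inf_P\PP_P(K_n>x)\ge\Phi(\tau\sqrt\kappa-x)$ for each $x\in\R$.
\end{Theorem}

No test does better. The proof of the following result uses the level condition only at $P_0$, so knowing the parameters under $H_0$ would not help.

\begin{Theorem}\label{lower}
(a) If \eqref{sparse} holds with $\tau<\varrho(\gamma)$, then $\beta_n(m_n,\delta_n)\to\alpha$.\\
(b) If \eqref{dense} holds, then $\limsup_n\beta_n(m_n,\delta_n)\le\Phi(\tau\sqrt\kappa-z_\alpha)$.
\end{Theorem}

\subsection{Consistency and comparison with the Stein--Laplace test}

A law $P\notin\cW$ on $(0,\infty)$ has positive Kolmogorov distance from $\cW$. Indeed, a uniform limit $F$ of Weibull distribution functions is continuous, and convergence at two points with $0<F(x_1)<F(x_2)<1$ forces the parameters to converge in $(0,\infty)^2$. Whatever the values of the estimators, the conditional law of $Y_1$ has at least this distance from $P_0$. Hence $\PP_P(K_n=\infty)\to1$ by the definition of $R_1$. Together with Theorems \ref{null}--\ref{lower}, this proves Theorem \ref{main}.

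The statistic of \cite{EFHM} is
\[
T_n=\int_0^\infty\Big(\frac1{\sqrt n}\sum_{j=1}^nU_t(X_j,\widehat\lambda_n,\widehat k_n)\Big)^2w(t)\dd t,\qquad
U_t(x,\lambda,k)=\frac{1-\e^{-tx}}x\Big(k\Big(\frac x\lambda\Big)^k-k+1\Big)-t\e^{-tx}.
\]
Here $w>0$ satisfies $\int(1+t^4)w(t)\dd t<\infty$, and $\widehat\lambda_n,\widehat k_n$ are the maximum likelihood estimators from the full sample. The critical value comes from a parametric bootstrap whose number of replications tends to infinity.

\begin{Theorem}\label{stein}
For each $\eta>0$ there are $P_n\in\cA_2$, with $d(P_n,\cW)\ge n^{-1/4-\eta}$ for large $n$, such that for every fixed $w$ the power of the test based on $T_n$ against $P_n$ tends to $\alpha$.
\end{Theorem}

To detect every two-component law at distance $\delta$, the statistic $T_n$ thus needs at least $\delta^{-4+o(1)}$ observations. For $K_n$, the number is $(1+o(1))\log\log(1/\delta)/(4\delta^2)$.

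\section{Conclusions and outlook}\label{sec:CO}

Although no test of fit is good in all directions, one test handles all competing flaw populations at a cost of order $(\log n)^{1/4}$ in sample size. This cost is unavoidable, and its constant is explicit. On the same class, every fixed choice of the weight in $T_n$ loses a power of $n$.

Our results are asymptotic, and the quantities involved grow very slowly. The sample split and the constants $v$ and $b$ were chosen to simplify the proofs. We report no simulations and make no claim about small samples, for which a version of $\max_pZ(p)$ with simulated critical values is a natural candidate. Theorem \ref{main} leaves open the transition in which $m_n=(\log n)^{1/4+o(1)}$ but $m_n=O((\log n)^{1/4})$. It would also be useful to treat censoring, and to analyze jointly specimens of several lengths, such as the fibers in \cite{EFHM}.

\appendix
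\section{Proofs}\label{sec:P}

Positive constants $c,C$ and all $O$- and $o$-terms are uniform over the laws and indices under consideration. A quantity is \emph{negligible} if it is $O(L^{-A})$ for every $A$. Note that $b=L^{o(1)}$, that $b$ grows faster than every power of $\ell$, and that $\e^{-cb^2}$ is negligible. We write $\E_0$ for expectation when the $Y_j$ are i.i.d.\ with law $P_0$, and
\[
\langle f,g\rangle=\int_If(x)g(x)\e^{-x}\dd x,\qquad \|f\|^2=\langle f,f\rangle,\qquad
\rho(p,p')=\langle e_p,e_{p'}\rangle=\frac{\Gamma_I((p+p')/2)}{\sqrt{\Gamma_I(p)\Gamma_I(p')}}.
\]
Let $Y$ have law $P$ with hazard rate $h$ and survival function $S$. For bounded $f$, the variable $f(Y)-\int_0^Yfh$ has mean $0$ and variance $\int f^2hS$, by Fubini's theorem. Hence
\begin{equation}\label{mart}
\E s_p(Y)=\int_Ie_p(h-1)S,\qquad \E_0[s_p(Y_1)s_{p'}(Y_1)]=\rho(p,p').
\end{equation}
The function $\sqrt{S(x)\e^{-x}}$ has derivative $-\frac12(h(x)+1)\sqrt{S(x)\e^{-x}}$, and therefore
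\begin{equation}\label{hell}
d(P,P_0)^2=\int_0^\infty\big(\sqrt{h(x)}-1\big)^2\sqrt{S(x)\e^{-x}}\,\dd x .
\end{equation}
Finally, for laws $P,Q$ and bounded $f$, the Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{cs}
\Big|\int f\dd(P-Q)\Big|\le d(P,Q)\big(\|f\|_{L^2(P)}+\|f\|_{L^2(Q)}\big),\qquad
\big|\|f\|_{L^2(P)}-\|f\|_{L^2(Q)}\big|\le d(P,Q)\sup|f| .
\end{equation}

\subsection{The score functions}

\begin{Lemma}\label{kernel}
\begin{enumerate}
\item[(i)] For $p\in[-1,4L]$, we have $\sup_Ie_p+\sup|s_p|\le C\sqrt N/v$.
\item[(ii)] Let $p'<p''$ be neighbors in $\cG$. Then $\rho=1-o(1)$ on $[p',p'']^2$. For $p\in[p',p'']$, the function $e_p$ is at most $1+o(1)$ times a convex combination of $e_{p'}$ and $e_{p''}$.
\item[(iii)] For $t\in J$ and $p=t^2$, the quantities
\[
\int_{I^c}e_p^2\,\dd P_0,\qquad N^{-1/2}\big(\sup_Ie_p+\sup|s_p|\big),\qquad\langle e_p,x^{1/3}+x^{-1/3}\rangle
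\]
are negligible. For $t,t'\in J$,
\begin{equation}\label{cov}
\big|\rho(t^2,t'^2)-\e^{-(t-t')^2/2}\big|\le Cb^{-1/2}\e^{-(t-t')^2/16}.
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) If $p\ge1$, integration over $[x_+-1,x_+]$ gives $\Gamma_I(p)\ge cx_+^{p-1}\e^{-x_+}$. If $p\le1$, integration over $[x_-,2x_-]$ gives $\Gamma_I(p)\ge cx_-^p$. In both cases $e_p^2\le CN/v^2$ on $I$. Moreover, $\int_Ie_p\le(\int_I\e^x\dd x)^{1/2}\le\sqrt N/v$.

(ii) Let $\phi=\log\Gamma_I$. Then $\phi''(p)$ is the variance of the density proportional to $\exp(pu-\e^u)$ on $[\log x_-,\log x_+]$. It is at most $4L^2$, and
\[
\phi''(p)\le\frac2{p^2}\quad(p<0),\qquad \phi''(p)\le\frac1p+\frac1{p^2}\quad(p>0),\qquad \phi''(p)\le\frac2{(p-x_+)^2}\quad(p>x_+).
\]
In the first and last cases, the distance from one endpoint is stochastically smaller than an exponential variable of rate $|p|$ or $p-x_+$, respectively. In the middle case, the untruncated law has variance $(\log\Gamma)''(p)\in[p^{-1},p^{-1}+p^{-2}]$, and conditioning a log-concave law on an interval does not increase its variance. Indeed, its density-quantile function $f$ is concave, so $f(u_0+(u_1-u_0)u)\ge(u_1-u_0)f(u)$ for $0\le u_0<u_1\le1$. The monotone map onto the conditioned law is thus a contraction.

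The gaps of $\cG$ are $O(L^{-2})$ for $|p|\le L^{-2}$ and $O(|p|/b)$ for $L^{-2}\le|p|\le1$. They are $O(\sqrt p/b)$ for $1\le p\le(\sqrt L+1)^2$ and $O((p-x_+)/b)$ beyond. Hence $(p''-p')^2\sup_{[p',p'']}\phi''\to0$, so $\phi$ is affine on $[p',p'']$ up to $o(1)$. This proves the claim about $\rho$. For $p=up'+(1-u)p''$ it also gives
\[
e_p=(1+o(1))e_{p'}^ue_{p''}^{1-u}\le(1+o(1))\big(ue_{p'}+(1-u)e_{p''}\big).
\]

(iii) By Chernoff's bound, a gamma variable of shape $p$ exceeds $x>p$ with probability at most $\exp(-(\sqrt x-\sqrt p)^2)$. For $x=x_+-1$ this is at most $\e^{-b^2/2}$. The probability of a value below $x_-$ is at most $x_-$. Thus $\Gamma(p)/\Gamma_I(p)-1$, which is the first quantity, is negligible. The gamma density decreases on $[x_+-1,\infty)$, so its value at $x_+$ is at most $\e^{-b^2/2}$. Hence $\sup_Ie_p^2=e_p(x_+)^2\le CN\e^{-b^2/2}$, and $\sup|s_p|\le(1+L)\sup_Ie_p$. By Stirling's formula, the third quantity is at most $C\Gamma(p/2+5/6)/\sqrt{\Gamma(p)}\le Cp\,2^{-p/2}$.

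Up to a negligible error, $-\log\rho(t^2,t'^2)$ equals $(t^2-t'^2)^2(\log\Gamma)''(\zeta)/8$ for some $\zeta$ between $t^2$ and $t'^2$. This expression is always at least $(t-t')^2/8$. If $|t-t'|\le\sqrt b$, it equals $\frac12(t-t')^2(1+O(b^{-1/2}))$. These two facts imply \eqref{cov}.
\end{proof}

\subsection{Reduction to a Gaussian problem}

The first lemma deals with merging shapes.

\begin{Lemma}\label{core}
Let $P\in\cA_m$ have Kolmogorov distance at most $\varepsilon\le L/\sqrt N$ from $P_0$. Then its hazard rate is $h=h_0+g$, where
\[
h_0\ge0,\qquad |h_0(x)-1|\le C\varepsilon(x^{1/3}+x^{-1/3}),
\]
and $g$ is a sum of at most $m-1$ positive multiples of powers $x^{r-1}$ with $r>0$.
\end{Lemma}

\begin{proof}
Write the cumulative hazard as $\int x^r\nu(\dd r)$, where $\nu\ge0$ has at most $m$ atoms. Evaluating at $x=\e^{-1},1,\e$ gives
\[
\int\dd\nu=1+O(\varepsilon),\qquad\int\sinh(r-1)\dd\nu=O(\varepsilon),\qquad\int(\cosh(r-1)-1)\dd\nu=O(\varepsilon).
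\]
Let $B=[3/4,5/4]$. The last relation shows that $\int_{B^c}\cosh(r-1)\dd\nu$ and $\int_B(r-1)^2\dd\nu$ are $O(\varepsilon)$. The first two then give $\nu(B)=1+O(\varepsilon)$ and $\int_B(r-1)\dd\nu=O(\varepsilon)$. In particular, $B$ contains an atom. Put $h_0(x)=\int_Brx^{r-1}\dd\nu$. For $r\in B$, the function $rx^{r-1}$ and its first two derivatives in $r$ are $O(x^{1/3}+x^{-1/3})$. A Taylor expansion at $r=1$ finishes the proof.
\end{proof}

Call $P\in\cA_m$ \emph{near} if its Kolmogorov distance from $P_0$ is at most $2v/\sqrt N$ and
\[
N(1-S(x_-))\le3v^2,\qquad NS(x_+)\ge v^2-2v^{3/2}.
\]
For such $P$, split the function $g$ of Lemma \ref{core} as $g_1+g_2$, where $g_2$ collects the terms with $2r-1>4L$. Then $\sqrt Ng_1=\int e_p\,\mu(\dd p)$ for a measure $\mu\ge0$ on $[-1,4L]$ with at most $m-1$ atoms. Define
\[
M(p)=\int\rho(p,p')\mu(\dd p'),\qquad \cE=\int M\dd\mu=N\|g_1\|^2,\qquad M^+(p)=\sqrt N\int_Ie_pgS .
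\]

\begin{Lemma}\label{near}
Let $Y_1,\ldots,Y_N$ be i.i.d.\ with a near law $P$.
\begin{enumerate}
\item[(i)] $2\sqrt N\,d(P,P_0)\le(1+o(1))\sqrt{\cE}+Cv$.
\item[(ii)] For $p\in[-1,4L]$,
\[
M^+(p)\ge(1-o(1))M(p),\qquad|\E Z(p)-M^+(p)|\le Cv,\qquad\Var Z(p)\le C(1+M^+(p)).
\]
\item[(iii)] Suppose that $Nd(P,P_0)^2\le L$. On a suitable probability space there is a centered Gaussian vector $(G_t)_{t\in\cT}$ with covariances $\rho(t^2,t'^2)$ such that, with probability $1-o(1)$,
\[
\max_{t\in\cT}|Z(t^2)-M^+(t^2)-G_t|\le1/L .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Lemma \ref{core} gives $\int_0^{x_+}|h_0-1|=o(1)$. The lower bound on $S(x_+)$ then yields $\int_0^{x_+}g=o(1)$. Consequently $\int_0^{x_+}|h-1|=o(1)$, and $S(x)=(1+o(1))\e^{-x}$ uniformly on $[0,x_+]$.

(i) Since $(\sqrt h-1)^2\le h+1$, the complement of $I$ contributes $O(v^2/N)$ to \eqref{hell}. On $I$ we use
\[
|\sqrt h-1|\le|h_0-1|+g_1/2+\sqrt{g_2}.
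\]
Here $\|h_0-1\|\le Cv/\sqrt N$. For $x\le x_+$ we have $\int_0^xg_2\le(x/x_+)^{2L}\le\e^{2(x-x_+)}$. Integration by parts gives $\|\sqrt{g_2}\|^2\le2\e^{-x_+}=2v^2/N$, and (i) follows.

(ii) The first claim holds because $g\ge g_1$. By \eqref{mart},
\begin{equation}\label{bias}
|\E Z(p)-M^+(p)|\le Cv\langle e_p,x^{1/3}+x^{-1/3}\rangle\le Cv .
\end{equation}
Let $\sigma=\sup_Ie_p$ and $D=\int_Ie_p|h-1|S\le(M^+(p)+Cv)/\sqrt N$. Write
\[
s_p(Y)=\Big(e_p(Y)1_I(Y)-\int_{I\cap(0,Y]}e_ph\Big)+\int_{I\cap(0,Y]}e_p(h-1).
\]
The first term has second moment $\int_Ie_p^2hS\le2+\sigma D$. The modulus of the second is at most $\sigma$ and has mean at most $D$, so its second moment is at most $\sigma D$. Lemma \ref{kernel}(i) now gives the variance bound.

(iii) For $p=t^2$ with $t\in\cT$, the middle term of \eqref{bias} is negligible. By \eqref{mart}, \eqref{cs} and Lemma \ref{kernel}(iii), the covariance matrix $\Sigma$ of $(Z(t^2))_{t\in\cT}$ differs negligibly from $\Sigma_0=(\rho(t^2,t'^2))$.

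We use Yurinskii's coupling \cite[Chapter 10, Theorem 10]{P02}. It states that a sum of independent centered vectors $\xi_j\in\R^q$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\epsilon$ with probability at most $CB(1+|\log B|/q)$, where $B=q\epsilon^{-3}\sum_j\E|\xi_j|^3$. Here $q=|\cT|\le L$, the $|\xi_j|$ have a negligible bound, and $\sum_j\E|\xi_j|^2\le CL$. Thus $B$ is negligible for $\epsilon=L^{-2}$. Write the Gaussian vector as $\Sigma^{1/2}\xi$ with $\xi$ standard normal, and put $G=\Sigma_0^{1/2}\xi$. The claim follows from the operator norm inequality $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma_0\|_{\rm op}^{1/2}$.
\end{proof}

Since $|\cT|\sqrt\ell/L\to0$, with probability $1-o(1)$ none of the counts in $R_3$ changes when $Z(t^2)$ is replaced by $G_t+M^+(t^2)$. By \eqref{cov}, the row sums of $\Sigma_0$ are $O(b)$. Functions of two jointly Gaussian variables are at most as correlated, in absolute value, as the variables themselves (Gebelein's inequality). Hence, for square integrable $f_t$,
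\begin{equation}\label{geb}
\Var\sum_{t\in\cT}f_t(G_t)\le Cb\sum_{t\in\cT}\Var f_t(G_t).
\end{equation}

\subsection{Proof of Theorem \ref{null}}

We may assume that the $X_j$ have law $P_0$, and we condition on the first $n_0$ of them. The $Y_j$ are then i.i.d.\ with a Weibull law $P$. Its Kolmogorov distance from $P_0$ is $O_{\PP}(n_0^{-1/2})$, and so it is at most $v/(2\sqrt N)$ with probability tending to one. On this event Lemma \ref{core} applies with $g=0$. It shows that $N(1-S(x_-))$ and $NS(x_+)$ are both $v^2+o(1)$. Hence $P$ is near and $\PP(R_1)\to0$. Moreover, $\cE=0$ and $M^+=0$, so all parts of Lemma \ref{near} apply.

For any $p\in\cG$, Lemma \ref{kernel}(i), Lemma \ref{near}(ii) and Bernstein's inequality give $\PP(Z(p)>\sqrt\ell)\le\exp(-c\ell^{3/4})$. We use this for the $O(b^2)$ points that are not squares of points of $\cT$, and the Gaussian coupling for the others. Thus
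\[
\PP(R_2)\le Cb^2\exp(-c\ell^{3/4})+b\sqrt L\ \Pb(\sqrt\ell+3/2)+o(1)\to0 .
\]
By \eqref{geb}, the count $\#\{t:G_t>z\}$ has variance at most $Cb^2\sqrt L\,\Pb(z)$. Chebyshev's inequality yields $\PP(R_3)\le C\sqrt\ell/b^2+o(1)\to0$.

Put $W_t=\exp(aG_t-a^2/2)$. It remains to show that
\begin{equation}\label{K0}
K^0=\frac1{bL^{1/4}\sqrt{\Psi(a^2)}}\sum_{t\in\cT}(W_t-1)
\end{equation}
is asymptotically standard normal, because it differs from \eqref{Kn} by $o_{\PP}(1)$. By \eqref{cov} and the identity
\begin{equation}\label{Psi}
\int_\R\big(\exp(a^2\e^{-u^2/2})-1\big)\dd u=\Psi(a^2),
\end{equation}
its variance tends to $1$. We have $\E\prod_{i\le j}W_{t_i}=\prod_{i<i'}\exp(a^2\rho(t_i^2,t_{i'}^2))$. The joint cumulant of $W_{t_1},\ldots,W_{t_j}$ is therefore the sum, over connected graphs on $\{1,\ldots,j\}$, of the products of the edge weights $\exp(a^2\rho(t_i^2,t_{i'}^2))-1$. These weights are bounded and have row sums $O(b)$. Summing along a spanning tree shows that the $j$th cumulant of $K^0$ is $O(L^{1/2-j/4})$. This tends to $0$ for $j\ge3$. \hfill$\square$

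\subsection{Proof of Theorem \ref{upper}}

We again condition on the first $n_0$ observations, and we write $m=m_n$. The maps $x\mapsto(x/\lambda)^k$ preserve $\cA_m$, $\cW$ and $d$. Hence the $Y_j$ are i.i.d.\ with a law $P\in\cA_m$ such that $d(P,P_0)\ge\delta_n$. As $N/n\to1$, conditions \eqref{sparse} and \eqref{dense} hold with $N$ in place of $n$.

\textit{Step 1: large deviations from $P_0$.} If $P$ is not near, then $\PP(R_1)\to1$ by Chebyshev's inequality. So let $P$ be near. Since $v^2=o(N\delta_n^2)$, Lemma \ref{near}(i) gives
\begin{equation}\label{energy}
\cE\ge(1-o(1))\,4N\delta_n^2 .
\end{equation}
Suppose that $\max_{[-1,4L]}M\ge(1+\eta)\sqrt\ell$ for a fixed $\eta>0$. By Lemma \ref{kernel}(ii) and Lemma \ref{near}(ii), some $p\in\cG$ has $M^+(p)\ge(1+\eta/2)\sqrt\ell$. Chebyshev's inequality then gives $\PP(R_2)\to1$.

Since $\rho\ge0$ and $\rho(p,p)=1$, we have $\mu(\{p\})\le M(p)$, and so $\cE\le(m-1)\max M^2$. In view of \eqref{energy} and $\varrho(0)=1$, this proves (a) for $\gamma=0$. In the remaining cases we may assume that $M\le2\sqrt\ell$ on $[-1,4L]$.

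\textit{Step 2: removing the irregular shapes.} By Lemma \ref{kernel}(ii) and \eqref{cov}, $\mu$ gives mass at most $4\sqrt\ell$ to each cell of $\cG$, and also to $\{t^2:t\in B\}$ for each unit interval $B\subset J$. Let $\mu_0$ be the part of $\mu$ on $[(2b)^2,(\sqrt L-2b)^2]$, transferred to the coordinate $t=\sqrt p$. The rest of $\mu$ lies in $O(b^2)$ cells. Put
\[
M_0(t)=\int\rho(t^2,s^2)\mu_0(\dd s),\qquad\widetilde M(t)=\int\e^{-(t-s)^2/2}\mu_0(\dd s),\qquad\cE_0=\int M_0\,\dd\mu_0 .
\]
Then $\cE_0\ge\cE-Cb^2\ell$. As $N\delta_n^2\ge L^c$ in the remaining cases, \eqref{energy} also holds for $\cE_0$. Furthermore, $\cE\le C\ell\sqrt L$, so Lemma \ref{near}(iii) applies. On $J$ we have $M^+(t^2)\ge(1-o(1))M_0(t)$ and $M_0=\widetilde M+o(1)$. Both $\widetilde M$ and its derivative are $O(\sqrt\ell)$.

\textit{Step 3: part (a) for $\gamma>0$.} Write $\varrho=\varrho(\gamma)\in(0,1)$ and $B=\min(4\varrho,1)$. The definition of $\varrho$ gives
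\begin{equation}\label{expo}
\gamma-\tfrac12(\sqrt B-\sqrt\varrho)^2=\tfrac14(1-B).
\end{equation}
Choose $\varrho<A'<A<\min(\tau,B)$. The atoms of $\mu_0$ at which $M_0^2<A\ell$ contribute at most $(m-1)A\ell$ to $\cE_0$. The other atoms therefore contribute at least $cm\ell$. Each unit interval contributes at most $8\ell$, so at least $cm$ disjoint unit intervals contain such an atom. By Step 2, at least $cm$ points $t\in\cT$ satisfy $M^+(t^2)\ge\sqrt{A'\ell}$.

Take $z=\lfloor\sqrt{B\ell}\rfloor$, and write the mean of $\#\{t:G_t+M^+(t^2)>z\}$ as $|\cT|\Pb(z)+\Delta$. Since $M^+\ge0$, \eqref{expo} yields
\[
\Delta\ge cm\big(\Pb(z-\sqrt{A'\ell})-\Pb(z)\big)=L^{\gamma-(\sqrt B-\sqrt{A'})^2/2+o(1)}\ge L^{(1-B)/4+c}.
\]
The margin in $R_3$ is $L^{(1-B)/4+o(1)}=o(\Delta)$. By \eqref{geb}, the variance of the count is at most $Cb(\Delta+L^{(1-B)/2+o(1)})=o(\Delta^2)$. Hence $\PP(R_3)\to1$.

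\textit{Step 4: part (b).} For real $s_1,\ldots,s_j$ with mean $\bar s$,
\[
\int_\R\prod_{i=1}^j\e^{-(t-s_i)^2/2}\dd t=\sqrt{\frac{2\pi}j}\,\prod_{i=1}^j\e^{-(s_i-\bar s)^2/2}\ge\sqrt{\frac{2\pi}j}\,\prod_{i=2}^j\e^{-(s_i-s_1)^2/2}.
\]
Integration with respect to $\mu_0^{\otimes j}$ gives
\begin{equation}\label{key}
\int_\R\widetilde M^j\dd t\ge\sqrt{\frac{2\pi}j}\int\widetilde M^{j-1}\dd\mu_0,\qquad j\ge1,
\end{equation}
with equality for a single atom. Fix $q\ge3$. Let $\psi(x)=\sum_{j=1}^q(ax)^j/j!$, let $\Psi_q$ be the $q$th partial sum of $\Psi$, and let $\kappa_q=\min_{x>0}\Psi_q(x)/x^2$. The minimizers stay in a compact subset of $(0,\infty)$, so $\kappa_q\to\kappa$ as $q\to\infty$. By \eqref{key},
\begin{equation}\label{var}
\int_\R\psi(\widetilde M)\dd t\ge\int\frac{\Psi_q(a\widetilde M)}{\widetilde M}\dd\mu_0\ge a^2\kappa_q\int\widetilde M\dd\mu_0 .
\end{equation}
Put $\Theta=b^{-1}\sum_{t\in\cT}\psi(M_0(t))$, and let $|\mu_0|$ be the total mass. Replacing $M_0$ by $\widetilde M$, the sum by an integral, and $J$ by $\R$ changes $\Theta$ by $O(\ell^{q/2}b^{-1/2}|\mu_0|)=o(|\mu_0|)$. Here we use \eqref{cov} and the fact that $\mu_0$ lives at distance at least $b$ from the ends of $J$. Likewise, $\int\widetilde M\dd\mu_0=\cE_0+o(|\mu_0|)$. The left side of \eqref{var} is at least $a\sqrt{2\pi}|\mu_0|$ and absorbs both errors. Therefore
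\[
\Theta\ge(1-o(1))a^2\kappa_q\cE_0\ge(1-o(1))a^2\kappa_q\tau L^{1/4}.
\]
By \eqref{geb}, the sum $b^{-1}\sum_t\psi(M_0(t))W_t$ has mean $\Theta$ and variance $O(\ell^{q/2}\Theta)$, so it equals $(1+o_{\PP}(1))\Theta$. On the event in Lemma \ref{near}(iii),
\[
\e^{aZ(t^2)-a^2/2}\ge(1-a/L)\,W_t\big(1+(1-o(1))\psi(M_0(t))\big),\qquad t\in\cT .
\]
Since $\Psi(a^2)=\kappa a^4$, it follows that $K_n\ge K^0+\tau\kappa_q/\sqrt\kappa-o_{\PP}(1)$, with $K^0$ as in \eqref{K0}. The law of $K^0$ does not depend on $P$ and is asymptotically standard normal. Let $n\to\infty$ and then $q\to\infty$. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}

To construct the alternatives, we use the notation of Section \ref{sec:test} with $N=n$ and $Y_j=X_j$. Let $T\subset J$ consist of $q$ points at mutual distance at least $b$, where $1\le q\le L^{1/3}$, and let $1\le\theta\le\sqrt\ell$. Define $P_T\in\cA_{q+1}$ by the hazard rate
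\[
1+g_T,\qquad g_T=\frac\theta{\sqrt n}\sum_{t\in T}e_{t^2},\qquad\text{and put}\qquad V_T=\theta\sum_{t\in T}s_{t^2}.
\]
By Lemma \ref{kernel}(iii), $\sup_{(0,x_+]}g_T$ and $n^{-1/2}\sup|V_T|$ are negligible. Moreover, $n\|g_T\|^2=\int V_T^2\dd P_0$ and $n\int g_T^2\dd P_0$ both equal $q\theta^2+o(1)$.

\textit{Step 1: distance from the Weibull family.} We claim that
\begin{equation}\label{dist}
4n\,d(P_T,\cW)^2\ge(1-o(1))q\theta^2 .
\end{equation}
It suffices to consider $Q\in\cW$ with $d(P_T,Q)\le d(P_T,P_0)$. By \eqref{hell}, $4nd(P_T,P_0)^2\le q\theta^2+o(1)$, so $P_T$ and $Q$ lie within Hellinger distance $\sqrt{L/n}$ of $P_0$. The same bound then holds in Kolmogorov distance. Lemma \ref{core} with $m=1$, \eqref{mart} and Lemma \ref{kernel}(iii) show that $\sqrt n\int V_T\dd Q$ is negligible. On the other hand, \eqref{mart} gives $\sqrt n\int V_T\dd P_T=(1+o(1))q\theta^2$. By the second inequality in \eqref{cs}, $V_T$ has norm $(1+o(1))\theta\sqrt q$ in both $L^2(P_T)$ and $L^2(Q)$. The first inequality in \eqref{cs} now yields \eqref{dist}.

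\textit{Step 2: part (a).} Choose $\tau<A<\varrho(\gamma)$, and put $q=m_n-1$, $\theta=\sqrt{A\ell}$ and $z=\sqrt\ell$. From a lattice of spacing $b$ in $J$, select $q$ disjoint groups of $B=L^{1/2-\gamma+o(1)}$ points each. Form $T$ by drawing one point from each group, uniformly and independently. By \eqref{dist}, every such $P_T$ satisfies $d(P_T,\cW)\ge\delta_n$ for large $n$.

We first replace $P_T$ by an exponential tilt. Deleting the risk with hazard $g_T1_{I^c}$ changes an observation with probability at most
\[
\int_{I^c}g_T\,\dd P_0\le\Big(\frac{2v^2}n\int_{I^c}g_T^2\,\dd P_0\Big)^{1/2}=o(1/n).
\]
The resulting law has $P_0$-density $\exp(n^{-1/2}V_T+O(g_T^21_I))$. Let $\widetilde P_T$ have $P_0$-density $\exp(n^{-1/2}V_T-c_T)$, where the normalizing constant satisfies $c_T=O(L/n)$. The squared Hellinger distance between these two laws is at most $C(\|g_T\|^2\sup_Ig_T^2+c_T^2)=o(1/n)$. Thus $P_T^n$ and $\widetilde P_T^n$ differ by $o(1)$ in total variation.

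Let $(u_t)$ be indexed by the lattice, with $\sum|u_t|\le L$. The function $n^{-1/2}\sum u_ts_{t^2}$ is centered under $P_0$ and uniformly negligible. A Taylor expansion and \eqref{cov} give
\begin{equation}\label{mgf}
\log\E_0\exp\Big(\sum_tu_tZ(t^2)\Big)=\frac12\sum_tu_t^2+o(1).
\end{equation}
In particular, the likelihood ratio of $\widetilde P_T^n$ is $\cL_T=\exp(\theta\sum_{t\in T}Z(t^2)-q\theta^2/2+o(1))$. Let $D_T=\{\max_{t\in T}Z(t^2)\le z\}$. Chernoff's bound and \eqref{mgf} yield
\[
\widetilde P_T^n(D_T^c)\le2q\,\e^{-(z-\theta)^2/2}=L^{\gamma-(1-\sqrt A)^2/2+o(1)}\to0,
\]
because $A<\varrho(\gamma)\le(1-\sqrt{2\gamma})^2$.

Let $T'$ be an independent copy of $T$, and put $y=(2\theta-z)_+$. Bound $1_{D_T}$ by $\exp(y\sum_{t\in T\cap T'}(z-Z(t^2)))$ and apply \eqref{mgf}. This gives
\[
\E_0[\cL_T\cL_{T'}1_{D_T}1_{D_{T'}}]\le(1+o(1))\exp\big(|T\cap T'|(\theta^2-y^2/2)\big).
\]
As $|T\cap T'|$ is binomial with parameters $q$ and $1/B$, the average over $T,T'$ is at most $(1+o(1))\exp(qB^{-1}\e^{\theta^2-y^2/2})$. Now $qB^{-1}\e^{\theta^2-y^2/2}=L^{\omega+o(1)}$, where
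\[
\omega=\begin{cases}2\gamma-1/2+A,&A\le1/4,\\ 2\gamma-(1-\sqrt A)^2,&A>1/4.\end{cases}
\]
In both cases $A<\varrho(\gamma)$ implies $\omega<0$. The average of $\cL_T1_{D_T}$ over $T$ thus has mean $1-o(1)$ and second moment at most $1+o(1)$. Hence the mixture of the $P_T^n$ is within $o(1)$ of $P_0^n$ in total variation, and $\limsup_n\beta_n(m_n,\delta_n)\le\alpha$. The constant test $\alpha$ gives the reverse bound.

\textit{Step 3: part (b).} Fix $\tau'>\tau$, and put $u=\tau'\sqrt\kappa$, $\theta=a$ and $q=\lceil\tau'L^{1/4}/a^2\rceil$. Choose $q$ intervals in $J$ of common length $B=(1-o(1))\sqrt L/q$, separated by gaps of length $b$. Form $T$ by drawing one point from each interval, uniformly and independently. For large $n$, every $P_T$ belongs to $\cA_{m_n}$, and \eqref{dist} gives $4nd(P_T,\cW)^2\ge(\tau'-o(1))L^{1/4}\ge4n\delta_n^2$.

With $S(x)=\exp(-\int_0^x(1+g_T+g_{T'}))\le\e^{-x}$, we have
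\[
\int\frac{\dd P_T}{\dd P_0}\frac{\dd P_{T'}}{\dd P_0}\dd P_0=\int_0^\infty(1+g_T)(1+g_{T'})S=1+\int_0^\infty g_Tg_{T'}S\le1+\int g_Tg_{T'}\dd P_0 .
\]
Let $\cL$ be the likelihood ratio of the mixture of the $P_T^n$. Then $\E_0\cL^2$ is at most the average of $\exp(n\int g_Tg_{T'}\dd P_0)$ over independent $T,T'$. The contributions of $I^c$ and of pairs of points from different intervals are negligible. By \eqref{cov} and \eqref{Psi},
\begin{equation}\label{second}
\E_0\cL^2\le(1+o(1))\Big(1+\frac{\Psi(a^2)+o(1)}B\Big)^q\to\e^{u^2}.
\end{equation}

We identify the limit of $\cL$ by an $L^2$ argument of the kind used in small subgraph conditioning \cite{J95}. Let $\xi$ be standard normal and $f_R(x)=\exp(u\min(x,R)-u^2/2)$. This function is bounded, continuous and increasing. Theorem \ref{null} and Theorem \ref{upper}(b), applied with $\tau'$, give
\[
\E_0f_R(K_n)^2\to\E f_R(\xi)^2,\qquad\liminf_n\E_0[\cL f_R(K_n)]\ge\E f_R(\xi+u).
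\]
Both right sides tend to $\e^{u^2}$ as $R\to\infty$. With \eqref{second}, we conclude that
\[
\lim_{R\to\infty}\limsup_n\E_0(\cL-f_R(K_n))^2=0 .
\]
Put $y=\exp(uz_\alpha-u^2/2)$. Every test $\varphi$ with $\E_0\varphi\le\alpha$ has average power
\[
\E_0[\varphi\cL]\le y\alpha+\E_0(\cL-y)_+\to y\alpha+\E(\e^{u\xi-u^2/2}-y)_+=\Phi(u-z_\alpha).
\]
Letting $\tau'\downarrow\tau$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{stein}}

Choose $r\in(0,1/2)$ with $1/(4(1-r))<1/4+\eta$. Let $\varepsilon_n=n^{-1/2}/\log n$, and let $P_n$ have survival function $\exp(-x-\varepsilon_nx^r)$. For $x_n=\varepsilon_n^{1/(1-r)}$ we have $P_n((0,x_n])=(2+o(1))x_n$. Suppose that $Q\in\cW$ satisfies $d(P_n,Q)\le\sqrt{x_n}$. Then $Q$ has Kolmogorov distance $O(n^{-1/4})$ from $P_0$, so its parameters are $1+O(n^{-1/4})$ and $Q((0,x_n])=(1+o(1))x_n$. Consequently,
\[
d(P_n,\cW)\ge(\sqrt2-1-o(1))\sqrt{x_n}\ge n^{-1/4-\eta}
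\]
for large $n$.

Represent the sample as $X_j=\min(E_j,(E_j'/\varepsilon_n)^{1/r})$ with independent unit exponentials $E_j,E_j'$. Let $f(x)=1+|\log x|+x^3$. Then
\[
\E\big[(f(X_1)+f(E_1))1\{X_1\ne E_1\}\big]\le\varepsilon_n\int_0^\infty f(x)(rx^{r-1}+x^r)\e^{-x}\dd x=o(n^{-1/2}).
\]
Hence, uniformly over functions bounded by $Cf$, averages over the $X_j$ and over the $E_j$ differ by $o_{\PP}(n^{-1/2})$. The estimator $\widehat k_n$ is the zero of
\[
k\mapsto\frac1k+\frac1n\sum_j\log X_j-\frac{\sum_jX_j^k\log X_j}{\sum_jX_j^k}.
\]
On $[1/2,2]$, this function has derivative at most $-1/4$, and it changes uniformly by $o_{\PP}(n^{-1/2})$ when the $X_j$ are replaced by the $E_j$. So $\widehat k_n$ changes by $o_{\PP}(n^{-1/2})$, and so does $\widehat\lambda_n=(n^{-1}\sum_jX_j^{\widehat k_n})^{1/\widehat k_n}$.

For $(\lambda,k)\in[1/2,2]^2$, both $U_t(x,\lambda,k)$ and its gradient in $(\lambda,k)$ are bounded by $Ctf(x)$. Since $\int t^2w(t)\dd t<\infty$, the values of $\sqrt{T_n}$ for the two samples differ by $o_{\PP}(1)$. By \cite[Sections 2.2 and 2.4]{EFHM}, along any sequence of Weibull laws whose parameters tend to $(1,1)$, the statistic $T_n$ has one and the same limit law. Its distribution function is continuous and strictly increasing on $[0,\infty)$. As $(\widehat\lambda_n,\widehat k_n)\to(1,1)$ in probability under $P_n$, the bootstrap critical value converges in probability to the $(1-\alpha)$-quantile of this law. The rejection probability therefore tends to $\alpha$. \hfill$\square$

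\end{document}
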